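\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{Remarks}{Remarks}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Sf}{\mathsf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dir}{dir}

\begin{document}
\title{Every Optimal Low-Power AWGN Code Is Asymptotically as Covert as Gaussian Signaling against a Noisier Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covert codes are usually obtained by random selection, because it is hard to say what an adversary sees when one fixed, public codebook is used. We show that over AWGN channels reliability alone controls what a noisier adversary sees. Fix the error probability, and let the noise variances be $1$ at the receiver and $\sigma^2>1$ at the adversary. Consider any code of length $n$ and equal power $P$, with $P$ bounded and $nP\to\infty$, that is $\Delta$ nats smaller than the largest such code. Under maximal probability of error, the KL divergence from the adversary's observation to the output of a uniform spherical input is at most $\frac{1+P}{\sigma^2+P}\Delta+o(1+\Delta)$. The earlier bound for arbitrary codes has a remainder of order $\sqrt n$. Under average probability of error we prove a corresponding bound on total variation distance (TVD). At the covert power level $P=O(n^{-1/2})$ the results extend to a maximal power constraint, and the divergence bound is attained for every fixed $\Delta$. In particular, every code of maximum size is then asymptotically as covert as Gaussian signaling, without a secret key. We also find the limiting TVD of optimal equal power codes in the window where the two noise levels merge.
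\end{abstract}

\section{Introduction}
In covert communication Alice sends a message to Bob while an adversary, Willie, tests whether she is transmitting. Over an AWGN channel she can spend energy of order $\sqrt n$ in $n$ channel uses \cite{Bash,WWZ,Bloch}, and she needs no key if Willie's channel is the noisier one \cite{Che,Bloch}. First and second order throughputs have been studied under KL divergence and under TVD \cite{TB,WB,ZZL,YYWZ,MIMO}. The achievability proofs in these works draw a codebook from an ensemble. They show that a covert code exists, but say nothing about a code obtained in another way.

Yu, Wei and Luo \cite{YWL} met this difficulty in their finite blocklength analysis. They chose Gaussian random coding partly because the TVD of a deterministic codebook is hard to analyze, and they used it to convert the covert constraint into a power constraint. This raises a basic question. Suppose a code is designed only to be as large as possible under that power constraint. Is it covert?

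The closest results concern the output statistics of good codes. For capacity-achieving codes with vanishing error, Bob's output is within $o(n)$ in divergence of the capacity-achieving output \cite{HV,SV}. The behavior of such codes at lower SNR is known to the same precision \cite{PSS}. Polyanskiy and Verd\'u \cite{PV} bounded the divergence by
\begin{equation}\label{PVbound}
\tfrac n2\log(1+P)-\log M+O(\sqrt n)
\end{equation}
for all codes of size $M$, fixed power $P$ and fixed maximal error probability. Data processing carries this bound to Willie. Covertness, however, is decided by terms of constant order, which an unbounded remainder hides. At Bob's own noise level the divergence is in fact unbounded, even for optimal codes.

We show that any fixed amount of extra noise removes the remainder. Throughout, the error probability is fixed, $P$ is bounded and $nP\to\infty$. The deficiency $\Delta$ of a code is, up to $o(1)$, the number of nats by which it falls short of the largest code. Our contributions are the following.
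\begin{itemize}
\item Let Willie's noise variance be a fixed $\sigma^2>1$. For every equal power code under maximal error, his output is within $\frac{1+P}{\sigma^2+P}\Delta+o(1+|\Delta|)$ in divergence of the output of a uniform spherical input (Theorem~\ref{ThKL}). A TVD version holds under average error (Theorem~\ref{ThTV}).
\item For $nP=O(\sqrt n)$, fixed $\sigma>1$ and a maximal power constraint, we determine up to $o(1)$ the largest divergence from pure noise among all maximal error codes of a given bounded deficiency. Against codes of vanishing deficiency, energy detection is asymptotically optimal even when Willie knows the codebook (Theorem~\ref{ThCov}).
\item For $\sigma=1+x/\sqrt{nP}$, all equal power codes of vanishing deficiency have the same asymptotic TVD from the spherical output, which we compute (Theorem~\ref{ThWin}). This includes the equal noise model of \cite{YWL} and shows that extra noise is necessary.
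\end{itemize}

The proofs compare a code with Shannon's cone packing bound \cite{Shannon}. Random spherical codes miss that bound by Euler's constant \cite{Fourth}. We show that any unevenness of the codebook costs an additional amount, at least the relative entropy of its local density. The tool is a covering estimate for spherical caps. Hoehner and Kur \cite{HK} used \v{S}id\'ak's inequality to bound the area covered by $e^{o(\sqrt n)}$ antipodal caps. We use instead a one-sided inequality taken from Mulgund's work \cite{Mul}, after a small random displacement. The displacement is suggested by Liggett's characterization of mixed Poisson processes through invariance under independent motions \cite{Lig}. To control rare events we adapt the image size method \cite{AGK} and its semigroup form \cite{LHV}.

Section II gives the model, and Section III relates the deficiency of a code to its local density. Sections IV and V bound the TVD and the divergence at the adversary. Section VI treats covert communication, and Section VII concludes.

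\section{The Channel Model}
Alice picks one of $x_1,\dots,x_M\in\mathbb R^n$ uniformly at random. If she sends $x$, Bob and Willie observe
\begin{equation}
Y=x+N_B,\qquad Z=x+\sigma N_W,
\end{equation}
where $N_B,N_W\sim\mathcal N(0,I_n)$. There is no key, and Willie knows the codebook. Put $E=nP$. The code has \emph{equal power} if $x_i=\sqrt E\,u_i$ with unit vectors $u_i$. It meets the \emph{maximal power constraint} if $\|x_i\|^2\le E$ for all $i$. Its average (maximal) error is the average (maximum) over messages of Bob's conditional error probability.

We use four laws at Willie:
\begin{itemize}
\item $\PP_1$, the output induced by the code;
\item $\PP_0=\mathcal N(0,\sigma^2I_n)$, the output when Alice is silent;
\item $\PP_G=\mathcal N(0,(\sigma^2+P)I_n)$, the output of Gaussian signaling;
\item $\PP_S$, the output of an input uniform on the sphere of radius $\sqrt E$.
\end{itemize}
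TVD is $V_T(\PP,\PP')=\sup_A|\PP(A)-\PP'(A)|$, and $D$ is KL divergence. For an equal power code, $\|Z\|$ has the same law under $\PP_1$ and $\PP_S$. Hence, for $\PP\in\{\PP_0,\PP_G\}$,
\begin{equation}\label{pyth}
D(\PP_1\|\PP)=D(\PP_1\|\PP_S)+D(\PP_S\|\PP).
\end{equation}

All results assume that
\begin{equation}\label{standing}
\epsilon\in(0,1)\text{ is fixed},\quad P=P(n)=O(1),\quad E\to\infty .
\end{equation}
They hold for every sequence of codes, so the remainders are uniform over codes. In proofs we pass to subsequences freely, and in particular we assume that $P$ converges.

Logarithms are natural. We write $\varphi$, $\Phi$ and $Q=1-\Phi$ for the standard normal density, distribution function and tail, and $\gamma$ for Euler's constant. The symbols $O_p$ and $o_p$ denote orders in probability. Set
\begin{align*}
z&=Q^{-1}(\epsilon),& \eta&=\frac{1+P}{\sigma^2+P},\\
t_*&=\sqrt{\frac P{1+P}},& v&=\frac{\sqrt{E(1+P/2)}}{1+P}.
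\end{align*}
Thus $v^2$ is $n$ times the channel dispersion, and $v\asymp t_*\sqrt n\asymp\sqrt E$.

\section{General Results on Equal Power Codes}
\subsection{Preliminary}
Let $\U$ be the uniform law on the unit sphere and $\dir y=y/\|y\|$. For a unit vector $u$ put
\[
\Sf(t)=-\log\U\{w:\ip uw>t\}.
\]
When $\sqrt E\,u$ is sent, let $S=\Sf(\ip u{\dir Y})$, and define $s_\epsilon$ by $\Pr[S\le s_\epsilon]=\epsilon$. The cone packing bound \cite{Shannon} states that every equal power code with average error at most $\epsilon$ has
\begin{equation}\label{cone}
M\le e^{s_\epsilon}.
\end{equation}
Define the \emph{deficiency} of a code by
\begin{equation}\label{def}
\Delta=\log(M_0/M),\qquad M_0=e^{s_\epsilon-\gamma}.
\end{equation}
Lemma~\ref{LeEx} and Theorem~\ref{ThTV} will show that the largest codes have $\Delta=o(1)$ under either error criterion. For $0<\lambda<M$, define $t_\lambda$ by $Me^{-\Sf(t_\lambda)}=\lambda$.

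\begin{Lemma}\label{LeS}
Let $p$ be the density of $S$ and $p_0=\varphi(z)/v$.
\begin{enumerate}
\item $\ell(s)=e^sp(s)$ is nondecreasing, $p\le1$, and $\dir Y$ has $\U$-density $\ell(\Sf(\ip uw))$.
\item $\Sf'(t)\sim nt/(1-t^2)$ if $t>0$ stays away from $1$ and $nt^2\to\infty$.
\item Uniformly for $s=s_\epsilon+O(v)$, we have $\Sf^{-1}(s)=t_*+O(n^{-1/2})$ and
\[
v\,p(s)=\varphi\big((s-s_\epsilon)/v-z\big)+o(1).
\]
\item If $\Delta=O(1)$, then
\[
\Ex\exp(-Me^{-S})=1-\epsilon+p_0(\Delta+o(1)).
\]
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{LeEx}
There are equal power codes with maximal error at most $\epsilon$ and $\Delta\le o(1)$.
\end{Lemma}

These lemmas are proved in Appendices A and B. The constant $\gamma$ in the random coding calculation was identified in \cite{Fourth}. We need the calculation for vanishing power and for maximal error.

A \emph{step with cosine $\Gamma$} moves a unit vector $w$ to $\Gamma w+\sqrt{1-\Gamma^2}\,\omega$. Here $\omega$ is a uniform unit vector orthogonal to $w$, and $\Gamma\in[-1,1]$ is an independent random variable. Steps preserve $\U$ and contract $L^1(\U)$. If two steps start from the same law, the TVD between their outputs is at most the TVD between their cosines. A step with cosine $C$ followed by one with cosine $\Gamma$ is a step with cosine
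\begin{equation}\label{comp}
C\Gamma+\xi\sqrt{(1-C^2)(1-\Gamma^2)},
\end{equation}
where $\xi$ is a coordinate of an independent uniform unit vector in $\mathbb R^{n-1}$. Note that $\sqrt n\,\xi\to\mathcal N(0,1)$ in TVD.

\subsection{A Covering Bound}
We use the following inequality of Milman, Nakamura and Tsuji, in the form stated and proved in \cite[Lemma 4.1]{Mul}. Let $X_1,\dots,X_m$ be jointly Gaussian standard normal variables. Let $f_i\ge0$ be bounded and log-concave, with $\Ex f_i(X_i)>0$ and $\Ex X_if_i(X_i)=0$. Then
\begin{equation}\label{prod}
\Ex\prod_if_i(X_i)\ge\prod_i\Ex f_i(X_i).
\end{equation}
The next lemma follows by the tilting argument of \cite{Mul}.

\begin{Lemma}\label{LeH}
For each $\theta>0$ there is $b_0$ such that, for $g\sim\mathcal N(0,I_n)$, unit vectors $e_1,\dots,e_m$ and numbers $b_i\ge b_0$,
\[
\Pr[\ip{e_i}g\le b_i\ \forall i]\ge\exp\Big(-(1+\theta)\sum_iQ(b_i)\Big).
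\]
\end{Lemma}
\begin{proof}
Each $b>0$ can be written uniquely as $b=c+a$ with $a=\varphi(c)/\Phi(c)$. The function $e^{ax}1_{\{x\le b\}}$ then has zero Gaussian first moment and Gaussian integral $e^{J(b)}$, where $J(b)=a^2/2+\log\Phi(c)$. Moreover, $J$ increases from $-\infty$ to $0$, and $J'(b)=a$ \cite[Lemma 5.2, Prop.~5.3]{Mul}.

Let $y$ maximize $\sum_iJ(b_i+\ip{e_i}y)-\|y\|^2/2$. Put $b_i'=b_i+\ip{e_i}y$ and $a_i=J'(b_i')$. Stationarity gives $y=\sum_ia_ie_i$. After translation by $y$, the probability in the lemma equals
\[
e^{-\|y\|^2/2}\,\Ex\prod_ie^{a_i\ip{e_i}g}1_{\{\ip{e_i}g\le b_i'\}}.
\]
By (\ref{prod}), its logarithm is at least the maximum above, hence at least the value $\sum_iJ(b_i)$ at $y=0$. Finally, $-J(b)\le-\log\Phi(c)\sim Q(b)$ as $b\to\infty$, because $ac\to0$.
\end{proof}

Consider the fraction of the sphere covered by caps of total measure $\lambda$ around the codewords,
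\[
F(\lambda)=\U\{w:\max_i\ip{u_i}w>t_\lambda\},
\]
with $F(\lambda)=1$ for $\lambda\ge M$. By the union bound, $F$ is $1$-Lipschitz and $F(\lambda)\le\min(\lambda,1)$.

\begin{Lemma}\label{LeCov}
Let $u_1,\dots,u_M$ be any unit vectors, with $\Delta=O(1)$. There is a step with cosine $C=t_1+o_p(n^{-1/2})$ that sends the uniform law on the $u_i$ to a $\U$-density $f$ such that, for every fixed $\lambda>0$,
\[
F(\lambda)\le1-\int e^{-\lambda f}\,d\U+o(1).
\]
\end{Lemma}
The proof is in Appendix C. We call $f$ the \emph{local density} of the code.

\subsection{The Deficiency Controls the Local Density}
\begin{Lemma}\label{LeEnt}
Suppose the average error is at most $\epsilon$ and $\Delta\to\Delta_0<\infty$. Then $\Delta_0\ge0$. Along a subsequence, for each $\theta>0$ there are probability densities $\tilde f$, bounded uniformly in $n$, such that for large $n$
\[
\|f-\tilde f\|_1\le\theta,\qquad\int\tilde f\log\tilde f\,d\U\le\Delta_0+\theta.
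\]
If $\Delta_0=0$, then $\|f-1\|_1\to0$.
\end{Lemma}
\begin{proof}
Let $k(\lambda)=p(\log(M/\lambda))/(\lambda p_0)$. By Lemma~\ref{LeS}, $k$ is nonincreasing and $k(\lambda)\to1/\lambda$. Let $\nu=-dk$. The success probability of maximum likelihood decoding is
\[
\frac1M\int\max_i\ell(\Sf(\ip{u_i}w))\,d\U(w)=p_0\int F\,d\nu ,
\]
and this is at least $1-\epsilon$. Likewise $\Ex\exp(-Me^{-S})=p_0\int(1-e^{-\lambda})\,d\nu$. Lemma~\ref{LeS}(4) gives
\begin{equation}\label{gap}
\int(1-e^{-\lambda}-F(\lambda))\,d\nu\le\Delta_0+o(1).
\end{equation}

Fix $0<a<1<b$. On $(0,a)$ the integrand is at least $-\lambda^2/2$, and
\[
\int_0^a\frac{\lambda^2}2\,d\nu\le\int_0^a\lambda k(\lambda)\,d\lambda\le Ka+o(1)
\]
with $K$ independent of $a$. Here we use Lemma~\ref{LeS}(3) for $\lambda\ge e^{-v/2}$, and $\int k=1/p_0$ for smaller $\lambda$. The interval $(b,\infty)$ contributes at least $-e^{-b}k(b)$. On $[a,b]$ the integrands are bounded and equi-Lipschitz, so $d\nu$ may be replaced by $d\lambda/\lambda^2$ at a cost $o(1)$.

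Since $\int f\,d\U=1$, we may assume that the law of $f$ under $\U$ converges to that of a variable $f_\infty$ with mean $1-m\le1$. Lemma~\ref{LeCov} and (\ref{gap}) yield
\begin{equation}\label{gap2}
\int_a^b(\Ex e^{-\lambda f_\infty}-e^{-\lambda})\frac{d\lambda}{\lambda^2}\le\Delta_0+Ka+e^{-b}.
\end{equation}
The left side equals $\Ex\Psi_{a,b}(f_\infty)+m\int_a^be^{-\lambda}\lambda^{-1}d\lambda$, where
\[
\Psi_{a,b}(x)=\int_a^b\big[e^{-\lambda x}-e^{-\lambda}+\lambda e^{-\lambda}(x-1)\big]\frac{d\lambda}{\lambda^2}.
\]
The bracket is nonnegative by convexity. As $a\downarrow0$ and $b\uparrow\infty$, $\Psi_{a,b}$ increases to
\[
\Psi(x)=x\log x-x+1,
\]
since the limit vanishes to first order at $1$ and has second derivative $1/x$. Therefore (\ref{gap2}) forces $m=0$ and
\[
0\le\Ex\Psi(f_\infty)=\Ex f_\infty\log f_\infty\le\Delta_0 .
\]
Take $\tilde f=\min(f,L)/\int\min(f,L)\,d\U$ with $L$ large and fixed. If $\Delta_0=0$, every subsequential limit $f_\infty$ equals $1$, which gives the last claim.
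\end{proof}

\section{TVD at the Adversary under Average Probability of Error}
\subsection{A Strictly Noisier Adversary}
\begin{Theorem}\label{ThTV}
Assume (\ref{standing}) and fix $\sigma>1$. Equal power codes with average error at most $\epsilon$ satisfy $\Delta\ge-o(1)$ and
\begin{equation}\label{TVb}
V_T(\PP_1,\PP_S)\le\sqrt{\eta|\Delta|/2}+o(1).
\end{equation}
If $\Delta=O(1)$, there are laws $\PP'$ with
\begin{equation}\label{smooth}
V_T(\PP_1,\PP')\to0,\qquad D(\PP'\|\PP_S)\le\eta\Delta+o(1).
\end{equation}
\end{Theorem}
\begin{proof}
By (\ref{cone}), $\Delta\ge-\gamma$. The claims are trivial if $\Delta\to\infty$, so assume $\Delta\to\Delta_0<\infty$. Lemma~\ref{LeEnt} gives $\Delta_0\ge0$. By Pinsker's inequality it remains to prove (\ref{smooth}).

\emph{Willie's cosine.} Condition on $\|Z\|=R$, where $R\sim\sqrt{n(\sigma^2+P)}$. Such radii carry probability $1-o(1)$. Then $\dir Z$ is obtained from the transmitted direction by a step whose cosine $C_Z$ has density proportional to
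\[
\exp(R\sqrt E\,c/\sigma^2)\,(1-c^2)^{(n-3)/2}.
\]
Its mode $m$ solves $(n-3)m/(1-m^2)=R\sqrt E/\sigma^2$, so $m\sim t_*\sqrt\eta$. The logarithm of the density has second derivative $-(n-3)(1+c^2)/(1-c^2)^2\le-(n-3)$. By dominated convergence, in TVD,
\begin{equation}\label{vmf}
\sqrt n(C_Z-m)\to\mathcal N(0,\tau^2),\quad\tau^2=\lim\frac{(1-m^2)^2}{1+m^2}.
\end{equation}
Let $h_R$ be the $\U$-density of $\dir Z$ given $R$, averaged over the code.

\emph{Obtaining $h_R$ from the local density.} Put $\tau_0^2=\lim(1-t_*^2)(1-\eta)>0$. Then
\[
\tau_0^2\le\lim(1-t_*\sqrt\eta)^2=\lim(1-m)^2\le\tau^2 .
\]
Let $\zeta\sim\mathcal N(0,\tau^2-\tau_0^2)$, and let $T_R$ be the step with cosine $\Gamma=(m+\zeta/\sqrt n)/t_1$, clipped to $[-1,1]$. Since $t_1\sqrt n\to\infty$, we have $\Gamma=\sqrt\eta+o_p(1)$.

Apply $T_R$ after the step of Lemma~\ref{LeCov}. In (\ref{comp}) we have $\sqrt n(C\Gamma-m)=\zeta+o_p(1)$. Given $(C,\zeta)$, the second term multiplied by $\sqrt n$ is within $o_p(1)$ in TVD of $\mathcal N(0,\tau_0^2)$. The composed cosine therefore also satisfies (\ref{vmf}), and
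\begin{equation}\label{sim}
\|h_R-T_Rf\|_1\to0 .
\end{equation}

\emph{Contraction.} Let $T$ be the step
\[
w\mapsto\dir\big(\sqrt\eta\,\|g'\|w+\sqrt{1-\eta}\,g\big),
\]
where $g,g'$ are independent standard Gaussian vectors. If $w$ has density $\tilde f$, then $\|g'\|w$ has divergence $\int\tilde f\log\tilde f\,d\U$ from $\mathcal N(0,I_n)$. The Ornstein--Uhlenbeck kernel with correlation $\sqrt\eta$ contracts divergence from $\mathcal N(0,I_n)$ by the factor $\eta$ \cite{BGL}. By data processing,
\begin{equation}\label{sdpi}
\int T\tilde f\log T\tilde f\,d\U\le\eta\int\tilde f\log\tilde f\,d\U .
\end{equation}

By the Funk--Hecke and Laplace formulas \cite{AH}, a step with cosine $\Gamma$ multiplies spherical harmonics of degree $j$ by
\[
\Ex\big(\Gamma+\mathrm i\xi\sqrt{1-\Gamma^2}\big)^j .
\]
For both $T$ and $T_R$, the complex number in parentheses has modulus at most $1$ and equals $\sqrt\eta+o_p(1)$. As $\eta$ stays away from $1$, both multipliers equal $\eta^{j/2}+o(1)$ uniformly in $j$. Hence $T_R-T\to0$ in operator norm on $L^2(\U)$.

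Take $\tilde f$ from Lemma~\ref{LeEnt}. It is bounded, so (\ref{sim}) gives $\|h_R-T\tilde f\|_1\le\theta+o(1)$. Let $\PP'$ have the radial law of $\PP_S$ and an independent direction with density $T\tilde f$. Then $V_T(\PP_1,\PP')\le\theta+o(1)$, and (\ref{sdpi}) gives $D(\PP'\|\PP_S)\le\eta(\Delta_0+\theta)$. Let $\theta\to0$ slowly.
\end{proof}

\subsection{Nearly Equal Noise Levels}
\begin{Theorem}\label{ThWin}
Assume (\ref{standing}) and let $\sigma=1+x/\sqrt E$ with $x\in\mathbb R$ fixed. Equal power codes with average error at most $\epsilon$ and $\Delta\to0$ satisfy
\begin{equation}\label{win}
V_T(\PP_1,\PP_S)=\Phi\Big(z-\frac x{\sqrt{1+P/2}}\Big)+o(1).
\end{equation}
In particular, the limit is $1-\epsilon$ when $\sigma=1$.
\end{Theorem}
\begin{proof}
Call the main term $q$. The limit (\ref{cot}) in Appendix A, applied at energies $E$ and $E/\sigma^2$, gives $\Pr[C_Z>t]=q+o(1)$ whenever $t=t_1+o(n^{-1/2})$. The event $\max_i\ip{u_i}{\dir Z}>t_{1/v}$ thus has probability at least $q-o(1)$ under $\PP_1$ and at most $1/v$ under $\PP_S$. This proves the lower bound.

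For the upper bound, condition on $R$ as before; (\ref{vmf}) still holds. Fix $a\in(0,1)$. Let $\mu_R$ be the law of $C_Z$ restricted to the interval $a\le\sqrt n(t_1-c)\le1/a$, and let $|\mu_R|$ be its mass. For $c$ in this interval, follow the step of Lemma~\ref{LeCov} by a step with cosine $c/t_1$. Given $(C,\xi)$, the resulting cosine is
\[
\psi(c)=Cc/t_1+\xi\sqrt{(1-C^2)(1-c^2/t_1^2)} .
\]
Here $1-c^2/t_1^2\asymp E^{-1/2}$ and $\xi/t_1=O_p(E^{-1/2})$. Hence $\psi(c)=c+o_p(n^{-1/2})$ and $\psi'(c)=1+o_p(1)$, uniformly on the interval. By (\ref{vmf}) and a change of variables, $\psi$ alters $\mu_R$ by $o_p(1)$ in total variation.

Consequently, the part of $h_R$ that comes from this interval is within $o(1)$ in $L^1$ of $|\mu_R|$ times a step applied to $f$. Since $\|f-1\|_1\to0$, it is within $o(1)$ of the constant $|\mu_R|$. Thus
\[
1-V_T(\PP_1,\PP_S)=\Ex\int\min(h_R,1)\,d\U\ge\Ex|\mu_R|-o(1).
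\]
The right side tends to $1-\lim q$ as $n\to\infty$ and then $a\to0$.
\end{proof}

\section{KL Divergence at the Adversary under Maximal Probability of Error}
\subsection{A Bound on Rare Events}
Divergence is sensitive to the small mass discarded in (\ref{smooth}). Under maximal error every subcode is reliable, and this lets us control that mass.

\begin{Lemma}\label{LeIm}
Fix $\sigma>1$ and $\theta>0$. There is $K$ such that the following holds for all large $n$. For every equal power code with maximal error at most $\epsilon$, every Borel set $A$ and every $\beta\in(0,\frac12]$, the number $M'$ of codewords with $\Pr[Z\in A\,|\,x_i]\ge\beta$ satisfies
\[
M'\le M_0\,\beta^{-K}\,\PP_G(A)^{1/((1+\theta)\eta)} .
\]
\end{Lemma}
\begin{proof}
Assume $M'\ge1$, $0<\PP_G(A)<1$ and $\theta<1$; the other cases follow from these or from (\ref{cone}). By Lemma~\ref{LeS} there are constants $0<c_0\le1\le C_0$ with $c_0\le vp(s)\le C_0$ for $|s-s_\epsilon|\le v$. Put $\vartheta=c_0\theta/(8C_0)$. The constants $K_j$ below do not depend on $n$, $A$, $\beta$ or the code.

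\emph{Moving the set to Bob.} Let $\varsigma=\sqrt{\sigma^2-1}$ and $g_A(y)=\Pr[y+\varsigma N_W\in A]$. By the Neyman--Pearson lemma, $\psi_A=\varsigma\Phi^{-1}(g_A)$ is $1$-Lipschitz. Suppose one of the $M'$ codewords, $\sqrt E\,u$, is sent. Then $\Ex g_A(Y)\ge\beta$, so $\Pr[g_A(Y)\ge\beta/2]\ge\beta/2$. With $b=Q^{-1}(\beta/2)$, Gaussian isoperimetry gives, for $r\ge0$,
\[
\Pr[\psi_A(Y)\ge-(\varsigma+1)b-r]\ge\Phi(r).
\]

Let $\omega$ be the direction of the component of $Y$ orthogonal to $u$; it is independent of $S$. Put $R_0=\sqrt{n(1+P)}$. Both $Y$ and $R_0\dir Y$ lie within $O_p(1)$ of $\sqrt E\,u+\sqrt n\,\omega$. When $|S-s_\epsilon|\le v$, the second distance is $O(1)$ by Lemma~\ref{LeS}(3). So there is $K_1$ for which
\[
B=\{w:\psi_A(R_0w)\ge-(\varsigma+1)b-K_1\}
\]
satisfies
\begin{equation}\label{inB}
\Pr[\dir Y\notin B]\le\vartheta,\quad\Pr[\dir Y\notin B\,|\,S=s]\le\vartheta
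\end{equation}
for $|s-s_\epsilon|\le v$. Let $\alpha=\U(B)$.

\emph{An upper bound on $\alpha$.} Under $\mathcal N(0,(1+P)I_n)$ the direction is uniform and independent of the norm, which is $R_0+O_p(1)$. Since $b\le\sqrt{2\log(2/\beta)}$, the Lipschitz property gives $g_A\ge\beta^{K_2}$ with probability at least $\alpha/2$. Under this input law, Bob's and Willie's outputs form a Gaussian pair with correlation $\sqrt\eta$. Nelson's hypercontractive inequality \cite{BGL} states that $\|g_A\|_q\le\|1_A\|_{1+\eta(q-1)}$ for $q>1$. Hence
\begin{equation}\label{alphaup}
\alpha\le2\beta^{-K_2q}\,\PP_G(A)^{q/(1+\eta(q-1))}.
\end{equation}

\emph{A lower bound on $\alpha$.} The $M'$ codewords form a code with average error at most $\epsilon$, so $x=s_\epsilon-\log M'\ge0$. Put $y=\theta x+9C_0/c_0$, and suppose that $\alpha\le e^{-x-y}$. Let $s(w)$ equal
\[
s_1=s_\epsilon+\min(y,v)\ \text{ on }B,\qquad s_2=s_\epsilon-x-y\ \text{ off }B .
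\]
Decode the subcode by maximum likelihood, and split correct decisions according to whether $S>s(\dir Y)$. Since $\ell$ is nondecreasing,
\begin{equation}\label{meta}
1-\epsilon\le\Pr[S>s(\dir Y)]+\frac{\alpha\ell(s_1)+\ell(s_2)}{M'} ,
\end{equation}
where the probability is averaged over the subcode.

We have $\alpha\ell(s_1)/M'\le p(s_1)\le C_0/v$. Also $\ell(s_2)/M'=p(s_2)e^{-y}\le C_0/v$. This is clear if $x+y\le v$; otherwise it follows from $p\le1$ and $y\ge\theta v/2$. By (\ref{inB}) and $x+y\le2y/\theta$,
\begin{align*}
\Pr[s_\epsilon<S\le s_1,\ \dir Y\in B]&\ge\tfrac{c_0}2\min(y/v,1),\\
\Pr[s_2<S\le s_\epsilon,\ \dir Y\notin B]&\le\vartheta C_0\min((x+y)/v,1)\\
&\le\tfrac{c_0}4\min(y/v,1).
\end{align*}
As $\Pr[S>s_\epsilon]=1-\epsilon$, (\ref{meta}) gives $c_0\min(y,v)\le8C_0$, which is false for large $n$. Therefore $\alpha>e^{-x-y}$, and so $M'\le K_3M_0\alpha^{1/(1+\theta)}$.

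Insert (\ref{alphaup}). Its exponent tends to $1/\eta$ as $q\to\infty$. Running the argument with $\theta/2$ and a large fixed $q$ proves the lemma, since constants can be absorbed in $\beta^{-K}$.
\end{proof}

\subsection{The Divergence Bound}
\begin{Theorem}\label{ThKL}
Assume (\ref{standing}) and fix $\sigma>1$. Every sequence of equal power codes with maximal error at most $\epsilon$ satisfies
\begin{equation}\label{KLb}
D(\PP_1\|\PP_S)\le\frac{1+P}{\sigma^2+P}\,\Delta+o(1+|\Delta|).
\end{equation}
\end{Theorem}
\begin{proof}
Let $\imath=\log(d\PP_1/d\PP_G)$. For $r\ge0$ let $A=\{\imath>(1+\theta)\eta(\Delta+r)\}$, so that $\PP_G(A)\le e^{-(1+\theta)\eta(\Delta+r)}$. Lemma~\ref{LeIm} gives $\PP_1(A)\le\beta+\beta^{-K}e^{-r}$. Choosing $\beta=e^{-r/(K+1)}$ yields
\begin{equation}\label{tail}
\PP_1[\imath>(1+\theta)\eta(\Delta+r)]\le2e^{-r/(K+1)},
\end{equation}
which is trivial if $\beta>\frac12$. Integrating and using (\ref{pyth}),
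\[
D(\PP_1\|\PP_S)\le D(\PP_1\|\PP_G)\le(1+\theta)\eta(\Delta+2K+2).
\]
As $\theta$ is arbitrary, this settles the case $\Delta\to\infty$.

Now let $\Delta=O(1)$ and $h=d\PP_1/d\PP_S$. The function $\log h-\imath=\log(d\PP_G/d\PP_S)$ is radial. It therefore has the same law under $\PP_1$ as under $\PP_S$, and exceeds $r$ with probability at most $e^{-r}$. With (\ref{tail}), this shows that
\begin{equation}\label{UI}
\lim_{L\to\infty}\limsup_n\int_{h>L}h\log h\,d\PP_S=0 .
\end{equation}
For $L>1$, let $\Psi_L$ equal $\Psi$ on $[0,L]$ and follow its tangent line beyond $L$. Then $\Psi_L$ is uniformly continuous, and
\[
\Psi_L(x)\le\Psi(x)\le\Psi_L(x)+x\log x\,1_{\{x>L\}} .
\]
Take $\PP'$ from (\ref{smooth}) and put $h'=d\PP'/d\PP_S$. Since $\|h-h'\|_1\to0$,
\[
\int\Psi_L(h)\,d\PP_S\le\int\Psi(h')\,d\PP_S+o(1)\le\eta\Delta+o(1).
\]
Finally, $D(\PP_1\|\PP_S)=\int\Psi(h)\,d\PP_S$. Let $L\to\infty$ and use (\ref{UI}).
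\end{proof}

\begin{Remarks}\leavevmode
\begin{itemize}
\item The mutual information between the message and $Z$ equals that of the spherical input minus $D(\PP_1\|\PP_S)$. So at every SNR lower by a fixed factor, a largest equal power code under maximal error attains the mutual information of the spherical input to within $o(1)$ nats per block.
\item Suppose the bins of a wiretap code are equal power codes with maximal error at most $\epsilon$ at unit noise and uniformly vanishing deficiency. By (\ref{KLb}), the information leaked to a noisier eavesdropper tends to zero under every message distribution. Strong secrecy is ordinarily obtained from a separate resolvability argument \cite{BL}.
\item Maximal error is needed in (\ref{KLb}). In the codes of Appendix B, replace a fraction $E^{-3/4}$ of the codewords by copies of $x_1$. The average error rises by $o(1/v)$, which is within the slack there. The set $\{\ip{u_1}Z>\sqrt E\}$ now has $\PP_1$-probability of order at least $E^{-3/4}$ and $\PP_S$-probability $e^{-\Omega(E)}$. So the divergence is unbounded.
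\end{itemize}
\end{Remarks}

\section{Application in Covert Communication}
In this section $E\to\infty$, $E=O(\sqrt n)$, and codes need only meet the maximal power constraint. Put $\varrho=E/(\sigma^2\sqrt{2n})$ and
\begin{equation}\label{bench}
L(n,E)=\frac{(\sqrt E-z)^2}2+\frac12\log(2\pi E)-\frac{E^2}{4n}-\gamma .
\end{equation}
We show below that $\log M_0=L(n,E)+o(1)$, so here we write $\Delta=L(n,E)-\log M$.

\begin{Theorem}\label{ThCov}
Fix $\epsilon\in(0,1)$ and $\sigma>1$, and let $E\to\infty$ with $E=O(\sqrt n)$. Consider codes with $\|x_i\|^2\le E$.
\begin{enumerate}
\item If the average error is at most $\epsilon$, then $\Delta\ge-o(1)$, and both $V_T(\PP_1,\PP_G)$ and
\[
\big|V_T(\PP_1,\PP_0)-(2\Phi(\varrho/2)-1)\big|
\]
are at most $\sqrt{|\Delta|/(2\sigma^2)}+o(1)$.
\item If the maximal error is at most $\epsilon$, then
\begin{equation}\label{covKL}
D(\PP_1\|\PP_0)\le\frac{E^2}{4n\sigma^4}+\frac\Delta{\sigma^2}+o(1+|\Delta|).
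\end{equation}
\item For every fixed $\Delta_0\ge0$, there are codes with maximal error at most $\epsilon$ and $\Delta\to\Delta_0$ that attain equality in (\ref{covKL}).
\end{enumerate}
\end{Theorem}
\begin{proof}
\emph{The value of $M_0$.} Let $\tau$ be $\sqrt{n-1}$ times the cotangent of the angle corresponding to $s_\epsilon$. Then $\tau\sim\sqrt E$. With $\chi^2$ a chi-square variable with $n-1$ degrees of freedom, Taylor's formula gives
\[
\epsilon=\Ex\,\Phi\Big(\frac{\tau\chi}{\sqrt{n-1}}-\sqrt E\Big)=\Phi(\tau-\sqrt E)+O(E/n).
\]
So $\tau=\sqrt E-z+O(E/n)$. A coordinate of a uniform unit vector has density asymptotic to $\sqrt{n/2\pi}\,(1-t^2)^{(n-3)/2}$. By Lemma~\ref{LeS}(2),
\[
s_\epsilon=\frac{n-1}2\log\Big(1+\frac{\tau^2}{n-1}\Big)+\frac12\log(2\pi E)+o(1).
\]
Expanding the logarithm gives $\log M_0=L(n,E)+o(1)$.

\emph{Spherical and Gaussian inputs.} Put $\nu=n/2$, $E'=E/\sigma^2$ and $y=E'\|Z\|^2/(4\sigma^2)$. Then
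\[
\frac{d\PP_S}{d\PP_0}=e^{-E'/2}\,{}_0F_1(;\nu;y).
\]
The product formula for Bessel functions gives ${}_0F_1(;\nu;y)=\prod_j(1+a_jy)$ with $a_j>0$. Comparing power series,
\[
\sum a_j=\frac1\nu,\quad\sum a_j^2=\frac1{\nu^2(\nu+1)},\quad\sum a_j^3\le\frac2{\nu^5}.
\]
Under $\PP_S$, the variable $\|Z\|^2/\sigma^2$ has mean $n+E'$, second moment at least $n^2$ and third moment $O(n^3)$. From $\log(1+x)\le x-x^2/2+x^3/3$ we obtain
\begin{equation}\label{radial}
D(\PP_S\|\PP_0)\le\frac{E'^2}{2n}-\frac{E'^2}{4(n+2)}+o(1)=\frac{\varrho^2}2+o(1).
\end{equation}
Directly, $D(\PP_G\|\PP_0)=\varrho^2/2+o(1)$. The central limit theorem gives $V_T(\PP_G,\PP_0)=2\Phi(\varrho/2)-1+o(1)$. Since $\PP_S$ and $\PP_G$ have equal second moments,
\begin{equation}\label{SG}
D(\PP_S\|\PP_G)=D(\PP_S\|\PP_0)-D(\PP_G\|\PP_0)\to0 .
\end{equation}

\emph{Parts 1 and 2.} Append the coordinate $\sqrt{E-\|x_i\|^2}$ to $x_i$. This gives an equal power code of length $n+1$, whose decoder may ignore the new coordinate. Its deficiency is $\Delta+o(1)$ by (\ref{bench}), and $\eta\to1/\sigma^2$. Apply Theorem~\ref{ThTV} with (\ref{SG}), and Theorem~\ref{ThKL} with (\ref{pyth}) and (\ref{radial}). Then discard Willie's last coordinate. The Gaussian reference now has variance $\sigma^2+E/(n+1)$, and its TVD from $\PP_G$ is $o(1)$. Data processing and the triangle inequality give both parts.

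\emph{Part 3.} By Lemma~\ref{LeEx} and Theorem~\ref{ThTV}, there are equal power codes of length $n-1$, energy $E-2\Delta_0$, maximal error at most $\epsilon$ and deficiency $o(1)$. Append the constant coordinate $\sqrt{2\Delta_0}$. By (\ref{bench}), the new codes have $\Delta\to\Delta_0$. The first $n-1$ outputs contribute at least $\varrho^2/2-o(1)$ to $D(\PP_1\|\PP_0)$, by (\ref{pyth}) and (\ref{SG}). The last output is independent of them and contributes $\Delta_0/\sigma^2$.
\end{proof}

\begin{Corollary}
Fix $\epsilon,\delta\in(0,1)$ and $\sigma>1$, and let
\[
E=2\sigma^2\sqrt{2n}\;Q^{-1}\Big(\frac{1-\delta}2\Big).
\]
For each $n$, take any code of maximum size subject to $\|x_i\|^2\le E$ and error at most $\epsilon$, under either criterion. Then $V_T(\PP_1,\PP_0)\to\delta$, and a threshold test on $\|Z\|$ attains this limit.
\end{Corollary}
\begin{proof}
Lemma~\ref{LeEx} and Theorem~\ref{ThCov}(1) give $\Delta\to0$, so $V_T(\PP_1,\PP_G)\to0$. The likelihood ratio test between $\PP_G$ and $\PP_0$ is a threshold test on $\|Z\|$, and $2\Phi(\varrho/2)-1=\delta$.
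\end{proof}

\section{Conclusion}
Against a strictly noisier adversary, the size and reliability of a low-power AWGN code bound its detectability. Under maximal error, each nat of deficiency can reveal asymptotically at most $1/\sigma^2$ nats beyond what the energy reveals, and this rate is attained. A power level computed for Gaussian signaling, as in \cite{YWL}, is therefore asymptotically valid for every optimal deterministic code in this setting. Our remainders are not explicit, and at nonvanishing SNR we have treated only equal power codes. Explicit remainders and analogues for discrete channels are left open.

\appendices
\section{Proof of Lemma~\ref{LeS}}
The $\U$-density of $\dir Y$ at cosine $t$ is proportional to $\int_0^\infty r^{n-1}e^{-r^2/2+r\sqrt E\,t}dr$, which increases in $t$. Under $\U$, the variable $\Sf(\ip uw)$ is standard exponential. This identifies $\ell$. It also gives $p(s)\le\int_s^\infty\ell(y)e^{-y}dy\le1$.

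For the second claim, write
\[
\frac1{\Sf'(t)}=\int_t^1\Big(\frac{1-y^2}{1-t^2}\Big)^{(n-3)/2}dy
\]
and substitute $y=t+x(1-t^2)/((n-3)t)$. The integrand is at most $e^{-x}$ and converges to $e^{-x}$.

The cotangent of the angle between $u$ and $Y$ is $T=(\sqrt E+g)/\chi$. Here $g$ is standard normal, and $\chi^2$ is an independent chi-square variable with $n-1$ degrees of freedom. The density of $\sqrt n(T-\sqrt P)$ at $x$ is
\[
\Ex\Big[\frac\chi{\sqrt n}\,\varphi\Big(\frac{x\chi}{\sqrt n}+\sqrt P(\chi-\sqrt n)\Big)\Big].
\]
Since $\chi-\sqrt n\to\mathcal N(0,\frac12)$ in law,
\begin{equation}\label{cot}
\frac{\sqrt n(T-\sqrt P)}{\sqrt{1+P/2}}\to\mathcal N(0,1),
\end{equation}
with locally uniform convergence of densities. For $T=\sqrt P+O(n^{-1/2})$, the cosine is $t_*+O(n^{-1/2})$, and the second claim gives $dS/dT\sim n\sqrt P/(1+P)$. A change of variables proves the third claim.

Let $G$ be an independent standard Gumbel variable. It has mean $\gamma$ and exponential tails, and
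\[
\Ex\exp(-Me^{-S})=\Pr[S>s_\epsilon+G-\gamma-\Delta].
\]
The event $|G|>v/2$ has probability $o(1/v)$. On its complement, the third claim and dominated convergence give the fourth.\hfill$\square$

\section{Proof of Lemma~\ref{LeEx}}
Fix $\theta>0$ and draw $M=\lfloor M_0e^{-\theta}\rfloor$ independent uniform directions. Note that $\log M\ge cE$ for some $c>0$, because $\Sf(t)\ge nt^2/2$ for $t\ge0$. Condition on $u_1$, and let $W=\dir Y$ when $x_1$ is sent. Let $\pi$ be the probability, given the codebook, that $\ip{u_1}W$ exceeds both $t_v$ and all other $\ip{u_j}W$. It is a lower bound on the success probability of the first message. Since $(1-\lambda/M)^M\ge e^{-\lambda}-\lambda^2/M$, Lemma~\ref{LeS}(4) gives
\begin{align*}
\Ex\pi&\ge\Ex\exp(-Me^{-S})-e^{-v}-v^2/M\\
&=1-\epsilon+p_0(\theta+o(1)).
\end{align*}

Deleting $u_j$ changes $\pi$ by at most $\Pr[\ip{u_j}W>t_v\,|\,u_j]$. With $W'$ an independent copy of $W$, the Efron--Stein inequality gives
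\[
\operatorname{Var}\pi\le M\Pr[\ip{u_2}W>t_v,\ \ip{u_2}{W'}>t_v].
\]
Fix $r$ with $\sup t_*^2<r<1$. Gaussian concentration gives $\Pr[\ip W{W'}>r]=e^{-\Omega(n)}$. When $\ip W{W'}\le r$, the intersection of the two caps lies in a cap with threshold $t_v\sqrt{2/(1+r)}$. By Lemma~\ref{LeS}(2), that cap has measure at most $(v/M)e^{-\Omega(E)}$. Hence $\operatorname{Var}\pi\le ve^{-\Omega(E)}$.

By Chebyshev's inequality and symmetry, there is a codebook in which all but $o(M)$ messages have error at most $\epsilon-p_0\theta/2$. Delete the others, and let $\theta\to0$ slowly.\hfill$\square$

\section{Proof of Lemma~\ref{LeCov}}
Put
\[
d=\frac1{nt_1},\quad B=\log E,\quad\kappa=Bd,\quad r=\sqrt{1+\kappa^2n}.
\]
Then $\kappa^2n\to0$, $t_1\kappa^2n=B^2d$ and $B^2d=o(n^{-1/2})$. By Lemma~\ref{LeS}(2), $t_\lambda-t_{\lambda'}\asymp d$ for fixed $\lambda<\lambda'$.

Let $W_0\sim\U$, let $g$ be an independent standard Gaussian vector, and set $W=\dir(W_0+\kappa g)$. The law of $(W_0,W)$ is invariant under orthogonal maps, so the pair is exchangeable. Put $c_i=\ip{u_i}{W_0}$ and $A_i(\lambda)=\{\ip{u_i}W>t_\lambda\}$. Define
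\[
f_\lambda(w)=\frac1\lambda\sum_i\Pr[A_i(\lambda)\,|\,W_0=w],\qquad f=f_1 .
\]

\emph{The densities $f_\lambda$.} By exchangeability, $f_\lambda$ is the density of $\dir(V+\kappa g)$, where $i$ is uniform and $V$ is uniform on the cap $\{\ip{u_i}\cdot>t_\lambda\}$. This is a step from $u_i$. We have $\ip{u_i}V=t_1+O_p(d)$ and $\|V+\kappa g\|=r+O_p(\kappa)$. So the cosine of the step is
\begin{equation}\label{drift}
t_1-(\tfrac12+o_p(1))B^2d=t_1+o_p(n^{-1/2}).
\end{equation}
The points $V$ for two fixed values of $\lambda$ can be coupled on a common meridian, at distance $O_p(d)=o_p(\kappa)$. After $\kappa g$ is added, their laws have TVD $o(1)$. Thus
\begin{equation}\label{flam}
\|f_\lambda-f\|_1\to0\quad\text{for every fixed }\lambda .
\end{equation}

\emph{Replacing caps by half-spaces.} Fix $\lambda<\lambda'<\lambda''$. Let $I=\{i:t_1-B^3d\le c_i\le t_1\}$, which depends only on $W_0$. By (\ref{drift}),
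\begin{equation}\label{outI}
\Pr\Big[\bigcup_{i\notin I}A_i(\lambda)\Big]\le\lambda\Pr[1\notin I\,|\,A_1(\lambda)]\to0 .
\end{equation}
Let $\mathcal G$ be the event that $|\|g\|^2-n|\le n^{2/3}$ and $|\ip{W_0}g|\le n^{1/3}$. It has probability $1-o(1)$. On $\mathcal G$,
\[
\|W_0+\kappa g\|=r+\kappa\ip{W_0}g/r+O(\kappa^2n^{2/3}),
\]
and $t_1\kappa^2n^{2/3}=B^2n^{-1/3}d=o(d)$. Define
\[
H_i=\{\kappa\ip{u_i-t_{\lambda'}W_0/r}g>t_{\lambda'}r-c_i\}.
\]
For large $n$ it follows that
\begin{equation}\label{sand}
A_i(\lambda)\cap\mathcal G\subseteq H_i,\qquad H_i\cap\mathcal G\subseteq A_i(\lambda'').
\end{equation}

Given $W_0$, each $H_i$ is a half-space in $g$. For $i\in I$, the number $t_{\lambda'}r-c_i$ lies in $[B^2d/3,\,2B^3d]$, and $\|u_i-t_{\lambda'}W_0/r\|$ lies in $[1-t_{\lambda'},2]$. The distance of $H_i$ from the origin is therefore between $B/6$ and $O(B^2)$.

Conditioning on $H_i$ alters only the normal component of $g$, which becomes $O_p(B^2)=O_p(\log^2n)$. Hence $\Pr[\mathcal G\,|\,H_i,W_0]\to1$ uniformly over $W_0$ and $i\in I$. By (\ref{sand}),
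\[
\sum_{i\in I}\Pr[H_i\,|\,W_0]\le(1+o(1))\lambda''f_{\lambda''}(W_0).
\]

Since $B\to\infty$, Lemma~\ref{LeH} applies conditionally on $W_0$. Together with (\ref{outI}) and (\ref{sand}), it gives
\[
F(\lambda)\le1-\int\exp\big(-(1+o(1))\lambda''f_{\lambda''}\big)\,d\U+o(1).
\]
The function $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$. By (\ref{flam}), the right side is at most $1-\int e^{-\lambda f}d\U+\lambda''-\lambda+o(1)$. Let $\lambda''\downarrow\lambda$.\hfill$\square$

\end{document}
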